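# Stabilize-Avoid Games: A Discounted Solution under Stabilizability, and Arbitrary Projective Complexity without It

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the infinite-horizon *stabilize-avoid (SA) game*, in which the state must converge to a compact goal without leaving an open constraint set, against every non-anticipative disturbance. Li, Gong and Herbert solve it by discounted reachability when an exponential control Lyapunov function is available. We show that the Lyapunov function and the rate can be dropped, but that Lyapunov stability cannot.

For bounded Lipschitz dynamics with convex disturbance velocity sets, and any goal that is stabilizable in the ε–δ sense, an explicit formula turns discounted reach-avoid (RA) value functions into a control Lyapunov-barrier function on exactly the SA set. It comes with a stationary sample-and-hold feedback.

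Without stabilizability, every projective subset of a cube is a slice of the SA set of some game with polynomial dynamics on a ball and one equilibrium as its goal. Linear dynamics suffice for the same conclusion about reach-avoid-stay sets with open unbounded targets, and about RA sets with closed targets. Hence no Borel value function recovers these sets in general. We also give a smooth game whose SA set contains an open set of states from which no causal controller succeeds.

## I. INTRODUCTION

Hamilton-Jacobi (HJ) reachability aims to describe *exactly* the states from which a task can be completed despite disturbances. A state is declared winning if every non-anticipative disturbance strategy is beaten by some control signal. One then seeks a value function whose sign identifies these states, and a controller that wins from them.

Li, Gong and Herbert [1] pursue this program on an infinite horizon. Their discounted reach-avoid (RA) value function is Lipschitz for a large enough discount, and is the fixed point of a contraction. For the stabilize-avoid (SA) game they take as target a sublevel set of a robust control Lyapunov-value function (R-CLVF) [2], which presupposes exponential stabilizability. The result is not a control Lyapunov-barrier function (CLBF), as noted in [3], and its controller needs stored finite-horizon values. The lack of a general construction of CLBFs is pointed out in [1] itself. Related work seeks exact decompositions of two-player value functions [4] and exact two-stage solutions of discrete-time reach-avoid-stay (RAS) problems [5], [6].

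For systems without disturbances or constraints, asymptotic controllability yields a control Lyapunov function and a sampled feedback [7]–[10]. For games, Zubov's method describes the domain of controllability under a local controllability assumption [11]. For constrained systems without disturbances, the recent converse theorems [3], [12] assume that stabilization and safety are compatible near the boundary.

On the other hand, the classical theory of pursuit games works with open targets or with an arbitrarily small tolerance [13]–[15]. Exact capture is more delicate. Bollobás, Leader and Walters [16] built a metric space in which neither side wins the game of two lions against one man. The logics of hybrid systems and hybrid games are known to express arithmetic [17], [18], but they have quantifiers, discrete turns and exact tests as primitives. These works do not show how complicated the winning set of one ordinary differential game can be.

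Our contributions are:

1. For bounded Lipschitz dynamics with convex disturbance velocity sets and a stabilizable compact goal, we construct a CLBF and a stationary feedback on exactly the SA set, from discounted RA values alone (Theorem 1). No convergence rate, local Lyapunov function, compatibility condition or Isaacs condition is needed.
2. Without stabilizability, we show that every projective subset of a cube is a slice of the SA set of a polynomial game. The same holds for linear RAS games with open targets and linear RA games with closed targets (Theorem 2).
3. In each of these classes, we give a winning state from which no causal controller wins (Theorem 3).
4. With smooth dynamics, we extend both SA examples to full-dimensional sets of states. We deduce that the usual axioms of set theory (ZFC), if consistent, cannot prove that all SA sets are Lebesgue measurable (Corollary 1).

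Section II states the problems. Section III derives a stationary controller from the discounted RA value function, and Section IV builds the CLBF. Section V, which is independent of those two, treats the game without stabilizability.

## II. BACKGROUND

### A. Dynamic System

Consider
$$\dot x=f(x,u,d),\qquad x\in\mathbb R^n,\quad u\in\mathcal U,\quad d\in\mathcal D,\tag{1}$$
where $\mathcal U$ and $\mathcal D$ are compact subsets of Euclidean spaces. The sets of measurable input signals on $[0,\infty)$ are $\mathbb U$ and $\mathbb D$, and $\xi$ denotes a trajectory. Sections III and IV use the following assumption.

**Assumption 1.** The map $f$ is continuous, bounded by $M$, and $L$-Lipschitz in $x$ with $L>0$. Each set $f(x,u,\mathcal D)$ is convex.

The last condition holds if $\mathcal D$ is convex and $f$ is affine in $d$.

**Definition 1** (Non-anticipative Maps [19]). A map $\lambda:\mathbb U\to\mathbb D$ is *non-anticipative* if, for every $t$, controls that agree a.e. on $[0,t]$ have images that agree a.e. on $[0,t]$. The set of these maps is $\Lambda$. A *causal controller* is a non-anticipative map from $\mathbb D$ to $\mathbb U$.

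A causal controller may have unlimited memory and may read the current disturbance.

A *schedule* is a sequence $0=t_0<t_1<\cdots\to\infty$. A *stepwise rule* fixes the control on each $[t_i,t_{i+1})$ from the trajectory on $[0,t_i]$. Against any $\lambda\in\Lambda$, such a rule defines a control signal by induction, because fixing $u$ on $[0,t_i]$ also fixes $\lambda[u]$ there. *Sampling* a feedback $\pi$ means holding $\pi(\xi(t_i))$ on $[t_i,t_{i+1})$.

### B. Reach-Avoid and Stabilize-Avoid Problems

As in [1], a state *wins* an objective if for every $\lambda\in\Lambda$ there is $u\in\mathbb U$ such that the trajectory driven by $(u,\lambda[u])$ meets it. Let $\mathcal C$ be an open constraint set, $\mathcal T$ a target, and $\mathcal A\subset\mathcal C$ a nonempty compact goal. Write $r(x)=\operatorname{dist}(x,\mathcal A)$. We consider the winning sets of three objectives:

- $\mathcal{RA}(\mathcal T,\mathcal C)$: for some $T$, $\xi(T)\in\mathcal T$ and $\xi([0,T])\subset\mathcal C$.
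- $\mathcal{RAS}(\mathcal T,\mathcal C)$: $\xi(t)\in\mathcal C$ for all $t$, and $\xi(t)\in\mathcal T$ for all large $t$.
- $\mathcal{SA}(\mathcal A,\mathcal C)$: $\xi(t)\in\mathcal C$ for all $t$, and $r(\xi(t))\to0$.

In [1] the goal is the smallest robustly control invariant set around a given point, and distance is measured to its boundary. The two definitions agree when the goal is a point of the target.

**Definition 2** (Stabilizability). The goal $\mathcal A$ is *stabilizable* if for every $\varepsilon>0$ there is $\delta>0$ such that
$$\{r<\delta\}\subset\mathcal{SA}(\mathcal A,\{r<\varepsilon\}).$$

Exponential stabilizability implies this property. Definition 2 asks for no bound on the convergence time, over either states or strategies.

**Problem 1:** For a stabilizable goal, construct a CLBF and a feedback on the whole SA set.

**Problem 2:** For a general goal, decide whether the SA set has an exact value function or certificate, and whether its states admit a controller.

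### C. Projective Sets

The *projective* sets are obtained from the Borel sets of Polish spaces by finitely many projections and complements. We use three classical facts.

- **(P1)** The projective subsets of $\mathbb R^l$ are exactly the sets definable, with real parameters, by first-order formulas in $(\mathbb R,+,\cdot,\mathbb Z)$ [20, 37.6].
- **(P2)** Each projective set lies in one of the classes $\boldsymbol\Sigma^1_j$. Each class contains the Borel sets, is closed under continuous preimages, and omits some projective subset of $[0,1]$ [20, Sec. 37].
- **(P3)** Gödel's axiom of constructibility is consistent with ZFC if ZFC is consistent. It implies that some projective subset of $[0,1]^2$ is not Lebesgue measurable [21, Chs. 13 and 25].

## III. A STATIONARY CONTROLLER FROM THE DISCOUNTED RA VALUE FUNCTION

### A. Definition and Properties

Let $\mathcal T$ and $\mathcal C$ be open, and fix any $\gamma\ge2L$. We use the value function of [1] with the following cost and constraint functions, where the distance to the empty set is infinite:
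$$\ell(x)=-\min\{1,\operatorname{dist}(x,\mathcal T^c)\}^2,\qquad c(x)=-\min\Big\{\frac1{1+|x|},\operatorname{dist}(x,\mathcal C^c)\Big\}^2.$$

**Definition 3.** The negated RA value function $v=-V_\gamma$ and its envelope $w$ are
$$v(x)=\inf_{\lambda\in\Lambda}\sup_{u\in\mathbb U}\sup_{t\ge0}\min\Big\{e^{-\gamma t}|\ell(\xi(t))|,\ \min_{s\le t}e^{-\gamma s}|c(\xi(s))|\Big\},\tag{2}$$
$$w(x)=\max_{y\in\mathbb R^n}\{v(y)-|x-y|^2\}.\tag{3}$$

Clearly $0\le v\le|c|\le1$. The functions $\ell$ and $c$ are $2$-Lipschitz, and trajectories with the same inputs separate at most by a factor $e^{Lt}$. Hence $v$ is $2$-Lipschitz, and the maximum in (3) is attained.

**Lemma 1** (Positivity and Growth). Under Assumption 1:

(i) $v>0$ on $\mathcal{RA}(\mathcal T,\mathcal C)$.

(ii) If $v(y)>|\ell(y)|$, $\psi\in C^1$, and $v-\psi$ has a global maximum at $y$, then some $u\in\mathcal U$ satisfies $\nabla\psi(y)\cdot f(y,u,d)\ge\gamma v(y)$ for all $d\in\mathcal D$.

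*Proof.* (i) Suppose $v(x)=0$. Choose $\lambda_j\in\Lambda$ that keeps the payoff in (2) below $1/j$ for all $u$ and $t$. The $M$-Lipschitz curves from $x$ form a compact metric space under locally uniform convergence. Fix a free ultrafilter on $\mathbb N$, and let $\xi^u$ be the limit along it of the trajectories driven by $(u,\lambda_j[u])$. The restriction of $\xi^u$ to $[0,t]$ depends only on that of $u$.

For each $u$, some subsequence converges to $\xi^u$, and its derivatives converge weakly on bounded intervals. Mazur's lemma and convexity give
$$\dot\xi^u(t)\in f(\xi^u(t),u(t),\mathcal D)\quad\text{a.e.}$$
Let $\lambda[u](t)$ be the lexicographically least $d$ that realizes this velocity. This is Filippov's measurable selection, and $\lambda$ is non-anticipative. Along every $\xi^u$ the payoff vanishes for every $t$. Thus $x\notin\mathcal{RA}(\mathcal T,\mathcal C)$.

(ii) Normalize $\psi(y)=v(y)$, so that $\psi\ge v$. If the claim fails, compactness gives $\eta>0$ and a finite-valued Borel map $\hat d:\mathcal U\to\mathcal D$ with
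$$\nabla\psi(y)\cdot f(y,u,\hat d(u))\le\gamma v(y)-2\eta\quad\text{for all }u.$$
For small $h$, every trajectory from $y$ with $d=\hat d(u)$ then satisfies, on $[0,h]$,
$$\frac{d}{dt}\big(e^{-\gamma t}\psi(\xi(t))\big)\le-\eta\quad\text{a.e.},\qquad|\ell(\xi(t))|\le v(y)-\eta h.$$
In particular, $e^{-\gamma h}v(\xi(h))\le v(y)-\eta h$. Let the disturbance use $\hat d$ until time $h$, and then a strategy that is $\eta h/2$-optimal from $\xi(h)$. This keeps the payoff at most $v(y)-\eta h/2$, a contradiction. ∎

**Remark 1** (Role of Convexity). Part (i) is a form of Cardaliaguet's alternative [14]. It is stated in [1, Prop. 1] without convexity of $f(x,u,\mathcal D)$, and in that generality it fails. Take
$$\dot x_1=d,\qquad\dot x_2=\min\{1,x_1^2\}+1-d^2,\qquad|d|\le1,$$
with $\mathcal T=\{x_2>0\}$ and $\mathcal C=\mathbb R^2$. Every trajectory from the origin enters $\mathcal T$. Fast square waves show that $v(0)=0$.

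### B. Control Synthesis

We use proximal aiming, as in [8], [15]. Because $\ell$ and $c$ are squared distances, the envelope (3) does not move the boundary of the RA set.

**Proposition 1** (Exact Set and Stationary Controller). Under Assumption 1,
$$\mathcal{RA}(\mathcal T,\mathcal C)=\{V_\gamma<0\}=\{w>0\}.$$
The function $w$ takes values in $[0,1]$ and tends to $0$ at infinity, and $w+|x|^2$ is convex. There is a feedback $\pi$ with the following property. If $x\notin\mathcal T$ and $w(x)>0$, then holding $\pi(x)$ gives, for every disturbance and all $t\ge0$,
$$w(\xi(t))\ge(1+\gamma t)\,w(x)-Kt^2,\qquad K=M(L+M).\tag{4}$$

*Proof.* The function $w+|x|^2$ is a supremum of affine functions, and $v\le w\le1$. Let $w(x)>0$, and let $y$ attain the maximum in (3). Then
$$|x-y|^2<v(y)\le|c(y)|.$$
So $|x-y|<1$ and $x\in\mathcal C$. Since $w(x)\le|c(y)|$, the function $w$ tends to $0$ at infinity.

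Suppose also that $x\notin\mathcal T$. Then $|\ell(y)|\le|x-y|^2<v(y)$. Apply Lemma 1(ii) with $\psi=|x-\cdot|^2$, and call the resulting control $\pi(x)$. With $p=2(y-x)$ and $\gamma\ge2L$,
$$p\cdot f(x,\pi(x),d)\ge\gamma v(y)-2L|x-y|^2\ge\gamma w(x)\quad\text{for all }d.$$
Moreover,
$$w(\xi(t))\ge v(y)-|\xi(t)-y|^2=w(x)+p\cdot(\xi(t)-x)-|\xi(t)-x|^2.$$
Since $|p|\le2$ and $|\xi(t)-x|\le Mt$, this gives (4).

For each $\mu>0$, (4) provides $h(\mu)>0$ such that
$$w(\xi(t))\ge e^{\gamma t/2}w(x)\quad\text{if }x\notin\mathcal T,\ w(x)\ge\mu,\ 0\le t\le h(\mu).\tag{5}$$
Now start at any $x$ with $w(x)>0$, and sample $\pi$ with steps at most $h(w(x))$. Up to and including the first sample in $\mathcal T$, we have $1\ge w(\xi(t))\ge e^{\gamma t/2}w(x)$. So the trajectory stays in $\mathcal C$ and reaches $\mathcal T$ by time $(2/\gamma)\log(1/w(x))$. With Lemma 1(i),
$$\mathcal{RA}\subset\{v>0\}\subset\{w>0\}\subset\mathcal{RA}.\qquad∎$$

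## IV. A CLBF FORMULA FOR THE STABILIZE-AVOID PROBLEM

In this section we solve Problem 1. As in [9], [10], we work one scale at a time. Since the growth rate in (4) is unchanged when $w$ is multiplied by a constant, the scales can be joined by a weighted maximum.

Choose radii $\rho_1>\rho_2>\cdots\to0$ with $\{r<\rho_1\}\subset\mathcal C$. Put $\mathcal N_0=\mathcal C$ and $\mathcal N_k=\{r<\rho_k\}$ for $k\ge1$. Let $w_k$ and $\pi_k$ be given by Proposition 1 for the target $\mathcal N_{k+2}$ and the constraint set $\mathcal N_k$. Define
$$m_k=\min_{\overline{\mathcal N}_{k+1}}w_k,\qquad k\ge1.$$
The radii are *admissible* if every $m_k$ is positive. In that case, define
$$U(x)=\inf_{k\ge0}\ \frac{m_1m_2\cdots m_k}{2^k\,w_k(x)}\in[0,\infty].\tag{6}$$

**Theorem 1** (CLBF on the Exact SA Set). Let Assumption 1 hold and $\gamma\ge2L$. Admissible radii exist if and only if $\mathcal A$ is stabilizable. For any admissible radii, the set $\Omega=\{U<\infty\}$ is open and
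$$\Omega=\mathcal{SA}(\mathcal A,\mathcal C)=\{w_0>0\}.$$
Moreover, there is a feedback $\pi$ such that:

(a) $U$ is continuous on $\Omega$, vanishes exactly on $\mathcal A$, and has compact sublevel sets. It is locally Lipschitz on $\Omega\setminus\mathcal A$.

(b) For all $x\in\Omega\setminus\mathcal A$ and $d\in\mathcal D$,
$$\limsup_{t\downarrow0}\frac{U(x+tf(x,\pi(x),d))-U(x)}{t}\le-\gamma U(x).$$

(c) For $0<\varepsilon\le R$ there is $h>0$ with the following property. If $U(x)\le R$ and $\pi$ is sampled with steps at most $h$, then for every disturbance
$$U(\xi(t))\le\max\{e^{-\gamma t/2}U(x),\ \varepsilon\},\qquad t\ge0.\tag{7}$$
If the steps also tend to zero, then $r(\xi(t))\to0$.

*Proof.* Suppose $\mathcal A$ is stabilizable. Given $\rho_k$, choose $\rho_{k+1}<\rho_k/2$ so that
$$\overline{\mathcal N}_{k+1}\subset\mathcal{SA}(\mathcal A,\mathcal N_k).$$
The set on the right lies in $\mathcal{RA}(\mathcal N_{k+2},\mathcal N_k)=\{w_k>0\}$, whatever $\rho_{k+2}$ is. By compactness, $m_k>0$.

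Now let the radii be admissible. Put $\beta_k=\prod_{j=1}^k(2/m_j)$, an increasing sequence with $\beta_k\ge2^k$. Then $W=1/U=\sup_k\beta_kw_k$. The weights are chosen so that
$$\beta_{k+1}w_{k+1}\ge2\beta_k>\beta_kw_k\quad\text{on }\mathcal N_{k+2}.\tag{8}$$

*Proof of (a).* Each $w_k$ vanishes outside $\mathcal N_k$. So $\Omega\subset\mathcal C$, and near any point outside $\mathcal A$ the function $W$ is a finite maximum of locally Lipschitz functions. By (8), $W\ge2^{k+1}$ on $\mathcal N_{k+2}$. Hence $W:\mathbb R^n\to[0,\infty]$ is continuous and is infinite exactly on $\mathcal A$. Outside $\mathcal N_1$ it equals $w_0$, so it tends to $0$ at infinity. This proves (a) and the openness of $\Omega$.

*Proof of (b).* For $x\in\Omega\setminus\mathcal A$, let $k$ be the least index with $W(x)=\beta_kw_k(x)$, and set $\pi(x)=\pi_k(x)$. Define $\pi$ arbitrarily elsewhere. By (8), $x\notin\mathcal N_{k+2}$, so (4) applies to $w_k$. Since $W\ge\beta_kw_k$, holding $\pi(x)$ gives
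$$W(\xi(t))\ge(1+\gamma t)W(x)-\beta_kKt^2.$$
Take a constant disturbance and use the local Lipschitz continuity of $U$ to obtain (b).

*Proof of (c).* The set $\{\varepsilon/2\le U\le R\}$ is compact and disjoint from $\mathcal A$. On it, the index $k$ is at most some $k_0$, so $w_k(x)\ge\mu:=1/(R\beta_{k_0})$. By (5), a step of length at most $h(\mu)$ from a point $x$ of this set satisfies $U(\xi(t))\le e^{-\gamma t/2}U(x)$.

Choose $h\le h(\mu)$ so small that a step from the compact set $\{U\le\varepsilon/2\}$ stays in the open set $\{U<\varepsilon\}$. Induction over the steps gives (7). If the steps tend to zero, (7) can be applied again from a late sampling time with any smaller $\varepsilon$. Hence $U(\xi(t))\to0$. By (a), the sublevel sets of $U$ shrink to $\mathcal A$, so $r(\xi(t))\to0$.

*Exactness and necessity.* By (c) and Proposition 1,
$$\Omega\subset\mathcal{SA}(\mathcal A,\mathcal C)\subset\mathcal{RA}(\mathcal N_2,\mathcal C)=\{w_0>0\}\subset\Omega.$$
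Finally, given $\varepsilon'>0$, choose $R$ with $\{U\le R\}\subset\{r<\varepsilon'\}$. By (c), the neighborhood $\{U<R\}$ of $\mathcal A$ lies in $\mathcal{SA}(\mathcal A,\{r<\varepsilon'\})$. So $\mathcal A$ is stabilizable. ∎

**Remark 2** (Computation). Each value function behind (6) is the fixed point of the contraction in [1, Thm. 4], and only the first $k$ are needed outside $\mathcal N_k$. The radii encode overshoot and carry no information about time. By Gronwall's inequality, replacing $f$ by another $L$-Lipschitz $f'$ changes each $w_k$ by at most $2\|f-f'\|_\infty/L$. So $U$ depends continuously on $f$ among systems that share admissible radii.

## V. THE GAME WITHOUT STABILIZABILITY

We now answer Problem 2. The results hold in each of three settings, in all of which $\mathcal U$ and $\mathcal D$ are cubes.

- **Linear RAS.** The dynamics are $\dot x=\Theta x+Bu+Ed$, with $\mathcal C=\mathbb R^n$ and $\mathcal T=\{g<0\}$ for a polynomial $g$.
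- **Linear RA.** The dynamics are linear, $\mathcal C=\mathbb R^n$, and $\mathcal T$ is closed and semialgebraic.
- **Polynomial SA.** The goal is $\mathcal A=\{0\}$, and $\mathcal C$ is an open ball. The dynamics are smooth, compactly supported in $x$, polynomial on $\mathcal C$, and affine in $(u,d)$, with $f(0,u,d)=0$.

The third setting satisfies Assumption 1 and the assumptions of [1] on the dynamics. Its goal is the smallest robustly control invariant set around the origin.

### A. Timing Games

The construction lets a player announce a real number by switching off an input at that time. A double integrator records any later attempt to change the number.

A *timing game* consists of:

- disjoint nonempty finite index sets $I_u$ and $I_d$, and a subset $I_{\mathbb Z}\subset I_u$;
- an integer deadline $N\ge1$;
- a polynomial $F(\alpha,s)$, where $\alpha\in[0,1]^l$ is a parameter and $s=(s_i)_{i\in I_u\cup I_d}$.

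Each index carries an input $\phi_i\in[0,1]$, with $u=(\phi_i)_{i\in I_u}$ and $d=(\phi_i)_{i\in I_d}$. The dynamics are linear:
$$\dot\alpha=0,\quad\dot\nu=0,\quad\dot\tau=\nu,\quad\dot s_i=\phi_i,\quad\dot\sigma_i=s_i,\quad\dot z_i=2\pi\mathrm i\,z_i+\phi_i.\tag{9}$$
Here $z_i\in\mathbb C$ is present only for $i\in I_{\mathbb Z}$. The initial state $x_\alpha$ has parameter $\alpha$, has $\nu=1$, and has all other coordinates zero. Thus $\tau=t$ and $|x(t)|\le C(1+t)^2$, uniformly in $\alpha$ and the inputs.

A *stop signal* is an input equal a.e. to $\mathbf 1_{[0,T_i)}$, with stopping time $T_i\in[0,\infty]$. Define
$$e_i=\tau s_i-\sigma_i-\tfrac12s_i^2,\qquad\text{so that}\qquad\dot e_i=(t-s_i)\phi_i\ge0.$$
The factor $t-s_i=\int_0^t(1-\phi_i)$ is nondecreasing. Once it is positive, $e_i$ stays zero only if $\phi_i$ vanishes a.e. Therefore
$$e_i(t)=0\iff\phi_i=\mathbf 1_{[0,s_i(t))}\ \text{a.e. on }[0,t].\tag{10}$$
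In that case $|z_i(t)|=|\sin\pi s_i(t)|/\pi$, which vanishes exactly when $s_i(t)$ is an integer. A rotation is used to define the integers in [17] as well.

Define the polynomials
$$e_u=\sum_{I_u}e_i,\quad e_d=\sum_{I_d}e_i,\quad\Pi_u=\prod_{I_u}(\tau-s_i),\quad\Pi_d=\prod_{I_d}(\tau-s_i),\quad G=F^2+\sum_{I_{\mathbb Z}}|z_i|^2.$$
The first four are nonnegative and nondecreasing along every play.

**Definition 4** (Good Plays). A play is classified by the first rule that applies.

1. If $e_u\not\equiv0$, it is *bad*. Some control input is not a stop signal.
2. If $e_d\not\equiv0$, it is *good*. Some disturbance input is not a stop signal.
3. If $\Pi_d\equiv0$, it is *good*. Some disturbance input never stops.
4. If $\Pi_u\equiv0$, it is *bad*. Some control input never stops.
5. Otherwise $G$ is eventually constant. The play is *good* if this constant is zero, and *bad* if not.

A disturbance signal is *punctual* if all its inputs are stop signals with $T_i\le N$. A play is *accepted at time $t$* if
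$$e_u(t)=e_d(t)=G(t)=0\quad\text{and}\quad\Pi_u(t)\Pi_d(t)>0.$$
By (10), all inputs are then stop signals on $[0,t]$, with stopping times $s_i(t)<t$. These times solve $F=0$ and are integers for $i\in I_{\mathbb Z}$.

**Proposition 2** (Realization). For every timing game and each of the three settings, there are a game in that setting and an injective affine map $\iota$ with the following properties. The inputs are those of the timing game, up to a fixed change of time. From the state $\iota(\alpha)$:

(i) every good play meets the objective;

(ii) every play that meets the objective with a punctual disturbance is accepted at some time.

*Proof. Linear RAS.* Use (9) with $\iota(\alpha)=x_\alpha$, and set
$$g_0=-1+\tau\Pi_d\big(1+\tau\Pi_u(\tau G-1)\big),\qquad g=g_0-\tau^\kappa e_d+\tau^{\kappa+3}e_u,$$
where $\kappa=2\deg g_0+1$. Along any play, $g_0=O(t^{\kappa-1})$ and $e_d=O(t^2)$. The five rules therefore give:

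| Rule | Behavior of $g(x(t))$ |
|---|---|
| 1 | tends to $+\infty$ |
| 2 | tends to $-\infty$ |
| 3 | equals $-1$ |
| 4 | equals $-1+\tau\Pi_d$, which tends to $+\infty$ |
| 5 | tends to $-\infty$ if the play is good, and to $+\infty$ if not |

So eventually $g\le-1$ on a good play, and $g\ge1$ on a bad one. The RAS objective with $\mathcal T=\{g<0\}$ holds exactly on the good plays, which proves (i). With a punctual disturbance, a play can be good only by rule 5, which proves (ii).

*Linear RA.* Use the same system and the closed target
$$\{e_u=0\}\cap\Big(\{\tau e_d\ge1\}\cup\{\max_{i\in I_d}s_i\ge N+1\}\cup\{\Pi_u\Pi_d\ge1,\ G=0\}\Big).$$
Good plays under rules 2, 3 and 5 reach its first, second and third parts, respectively. With a punctual disturbance only the third part can be reached, and reaching it implies acceptance.

*Polynomial SA.* Put $\varrho=1/(1+t)$ and $y=\varrho^3x$. Add a coordinate $\omega$ with $\omega(0)=1/2$, and consider
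$$\dot\varrho=-\varrho^2,\qquad\dot y=\Theta y-3\varrho y+\varrho^3(Bu+Ed),\qquad\dot\omega=\omega(1-\omega)\,g(\varrho^{-3}y).$$
Then $|y|\le C/(1+t)$ and
$$\log\frac{\omega}{1-\omega}=\int_0^tg(x(s))\,ds.$$
Hence $(\varrho,y,\omega)$ tends to $(0,0,0)$ on good plays and to $(0,0,1)$ on bad plays.

Multiply the vector field by $\varrho^q$, where $q=3\deg g$. It becomes polynomial, remains affine in the inputs, and vanishes at the origin. The effect on trajectories is the change of time $t'=\int_0^t(1+s)^q\,ds$. This is a smooth bijection of $[0,\infty)$ that does not depend on the inputs, so it preserves non-anticipativity.

Let $\iota(\alpha)=(1,x_\alpha,1/2)$. All trajectories from these states lie in one open ball $\mathcal C$ about the origin. Multiply the field by a smooth cutoff equal to $1$ on $\mathcal C$. The SA objective now holds exactly on the good plays, and (i) and (ii) follow as in the first setting. ∎

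### B. Complexity of the Winning Set

**Theorem 2** (Every Projective Set Occurs). Let $P\subset[0,1]^l$ be projective. In each of the three settings there are a game and an injective affine map $\iota$ such that, for $\alpha\in[0,1]^l$,
$$\iota(\alpha)\text{ is winning}\iff\alpha\in P.$$

*Proof.* By (P1), we can write
$$\alpha\in P\iff Q_1a_1\cdots Q_Na_N\ \Phi(\alpha,a).\tag{11}$$
Each $Q_j$ is a quantifier over $\mathbb R$, and we may assume that both kinds occur. The formula $\Phi$ is a Boolean combination of conditions $p=0$ and $p\in\mathbb Z$, with $p$ a polynomial.

*The timing game.* Give index $j\le N$ to the controller if $Q_j=\exists$, and to the disturbance otherwise. Its *window* is $(j-1,j)$. A time $s_j$ in the window encodes the number
$$a_j=\frac1{j-s_j}-\frac1{s_j-j+1},$$
and this is a bijection onto $\mathbb R$. Let $\Psi(\alpha,s_1,\dots,s_N)$ be the conjunction of two statements:

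- every controller time is in its window;
- either some disturbance time is outside its window, or all times are in their windows and the encoded numbers satisfy $\Phi$.

Consider relations of the form "$F_0=0$ for some real witnesses and some integer witnesses," with $F_0$ a polynomial. They are closed under conjunction, by sums of squares, and under disjunction, by products. They are also closed under existential quantification. With a real witness $b$ and an integer witness $m$, they include
$$p\ne0\iff\exists b\ (bp=1),\qquad p>0\iff\exists b\ (b^2p=1),$$
$$p\in\mathbb Z\iff\exists m\ (p=m),\qquad p\notin\mathbb Z\iff\exists m\ (m<p<m+1).$$
After pushing negations inward, it follows that $\Psi$ has this form.

Replace each witness in its polynomial $F_0$ by the difference of two new controller times. For an integer witness, place both indices in $I_{\mathbb Z}$. This defines $F$. Any values of the witnesses can be realized by stopping times that are as late as we wish.

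*Suppose $\alpha\in P$.* Fix functions that choose each existential variable in (11) from the preceding variables so that $\Phi$ always holds. The controller uses the following stepwise rule.

For each of its indices $j\le N$, it holds $\phi_j=1$ until time $j-1$ and reads $s_i(j-1)$ for $i<j$. If all these values are in their windows, it stops $\phi_j$ at the time encoding the chosen $a_j$. Otherwise it stops at $j-1/2$.

It holds the witness inputs at $1$ until the first integer time $t\ge N$ with $\Pi_d(t)>0$. If such a time exists and $\Psi$ holds at $s(t)$, it stops them at later times that solve $F=0$ and are integers on $I_{\mathbb Z}$. Otherwise it never stops them.

All control inputs are stop signals, so rule 1 does not apply. If rule 2 or 3 applies, the play is good. Otherwise, all disturbance inputs are stop signals with finite times, so the time $t$ exists and the values $s_1(t),\dots,s_N(t)$ are final.

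If a disturbance time misses its window, then $\Psi$ holds. If none does, every value read by the controller was final, so $\Phi$ and $\Psi$ hold. In both cases the play is good by rule 5. By Proposition 2(i), $\iota(\alpha)$ is winning.

*Suppose $\alpha\notin P$.* Fix functions that choose each universal variable from the preceding variables so that $\Phi$ always fails. Let the disturbance choose its stopping times from them by the rule just described. This strategy is non-anticipative and punctual, and its times always lie in their windows.

Suppose a play against it is accepted at time $t$. Then $\Psi$ holds at $s(t)$, so all of $s_1(t),\dots,s_N(t)$ are in their windows and $\Phi$ holds. For a disturbance index $j$ and any $i<j$,
$$s_i(t)<j-1<s_j(t)<t.$$
By (10), $s_i(j-1)=s_i(t)$. Thus the disturbance responded to the correct values, and $\Phi$ fails. This is a contradiction. By Proposition 2(ii), $\iota(\alpha)$ is not winning. ∎

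### C. Winning States without a Controller

The definition of a winning state lets the control signal depend on the disturbance's whole strategy. Under the assumptions of Theorem 1, one feedback can replace this knowledge. In general no controller can. The example is a preemption game in the spirit of [22]: each player wants to stop first, but neither may stop at time zero.

**Theorem 3** (No Causal Controller). Each of the three settings contains a game with a winning state from which every causal controller fails against some disturbance signal.

*Proof.* Take no parameter, $I_d=\{0\}$, $I_u=\{1,2,3,4\}$, $I_{\mathbb Z}=\{2\}$, $N=1$, and
$$F=(s_1s_2-1)^2+s_0^2\big(s_0-s_1-(s_3-s_4)^2\big)^2.$$
The equation $F=0$ can be solved in $s_2,s_3,s_4$, with $s_2$ an integer, exactly when $s_1=1/m$ for a positive integer $m$, and either $s_0=0$ or $s_0\ge s_1$.

We first show that the initial state is winning. Given $\lambda$, run it against the control with all inputs equal to $1$, and read $e_0(1)$ and $s_0(1)$. If $e_0(1)=0$ and $s_0(1)>0$, choose $m$ with $1/m\le s_0(1)$. Otherwise choose $m=1$.

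Now stop $\phi_1$ at $1/m$ and $\phi_2$ at $m$, and handle $\phi_3,\phi_4$ as witnesses, as in Theorem 2. This control has all inputs equal to $1$ on $[0,1/m]$, so the response of $\lambda$ is unchanged there. If the response is a stop signal, its time is therefore at least $1/m$ in the first case, and is $0$ in the second. The play is good by rule 2, 3 or 5, and Proposition 2(i) applies.

Suppose next that a causal controller meets the objective against every disturbance. For $0<T\le1$, let $d^T=\mathbf 1_{[0,T)}$. By Proposition 2(ii), the resulting play is accepted at a time later than $T$. So on $[0,T]$ the input $\phi_1$ is a stop signal with time $1/m(T)\le T$, where $m(T)$ is a positive integer.

Choose $T<1/m(1)$ that is not the reciprocal of an integer. Against $d^T$, the input $\phi_1$ vanishes a.e. on the nonempty interval $(1/m(T),T)$. Against $d^1$, it equals $1$ a.e. there. But $d^T=d^1$ a.e. on $[0,T]$, which contradicts causality. ∎

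### D. Full-Dimensional Examples and Consequences

The initial states above lie in a set of measure zero. With smooth dynamics this restriction can be removed.

**Proposition 3** (Thickening). Consider SA games with goal $\{0\}$, an open ball as constraint set, and smooth, compactly supported dynamics that are affine in $(u,d)$ and vanish at the origin.

(i) For every projective $P\subset[0,1]^l$, there are such a game and a nonempty open set $O$ with
$$\mathcal{SA}\cap([0,1]^l\times O)=P\times O.$$

(ii) There is such a game with a nonempty open set of winning states, from each of which every causal controller fails against some disturbance.

*Proof.* Take the polynomial SA game of Theorem 2 or 3, with dynamics $f$. Order its coordinates as $X=(X_1,X_2)$ so that $\iota(\alpha)=(\alpha,X_2^0)$. Let $\chi_1,\chi_2,\chi_3\ge0$ be smooth and positive exactly on $(3,4)$, $(2,3)$ and $(-\infty,2)$, respectively. Add scalar states $\theta,p$ and inputs $u',u'',d'$ with components in $[-1,1]$:
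$$\dot\theta=-\theta,\qquad\dot X=\chi_1(\theta)\,(0,u')+\chi_3(\theta)f(X,u,d),$$
$$\dot p=\chi_1(\theta)\,u''+\chi_2(\theta)\,|X_2-X_2^0|^2d'.$$
Let $O$ consist of the points with $\theta\in(4,5)$ and with $(X_2,p)$ in a small ball about $(X_2^0,0)$. The three gains act one after another.

In the first phase, the controller can steer $(X_2,p)$ exactly to $(X_2^0,0)$. If it does not, a suitable constant $d'=\pm1$ makes $p\ne0$ at the end of the second phase. Since $p$ is constant afterward, the objective then fails.

If it does, $X$ and $p$ do not move in the second phase. The third phase is the original game from $\iota(\alpha)$, under a change of time that does not depend on the inputs. The new inputs have no effect in this phase, and $\theta\to0$. Strategies and causal controllers therefore pass between the two games, by fixing or ignoring the earlier phases and the new inputs.

Finally, take a ball containing all trajectories with exact steering as the constraint set, and cut off the dynamics outside it. ∎

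An *instance* in one of the three settings is a game together with an initial state. It is described by finitely many integers and reals, since the cutoff outside $\mathcal C$ is irrelevant. We regard instances as points of the Polish space of finite real sequences.

**Corollary 1** (Limits of Exact Methods).

(i) In each setting, some winning set is not Borel. It is not a sublevel set of any Borel function, and hence not of any iterated pointwise limit of sequences of continuous functions.

(ii) In each setting, the set of winning instances is not projective.

(iii) If ZFC is consistent, it does not prove that every smooth game satisfying Assumption 1 has a Lebesgue measurable SA set.

*Proof.* For (i), apply Theorem 2 to a non-Borel projective set. For (ii), suppose the winning instances form a $\boldsymbol\Sigma^1_j$ set. By Theorem 2, every projective subset of $[0,1]$ is a continuous preimage of it, contradicting (P2). For (iii), apply Proposition 3(i) to the set $P$ in (P3). By Fubini's theorem, $P\times O$ is not measurable. ∎

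**Remark 3** (Certificates). Part (ii) excludes every necessary and sufficient criterion that can be written with finitely many quantifiers over Polish spaces and a Borel condition. This includes the existence of a continuous Lyapunov, barrier or value function, or a sequence of them, subject to pointwise, Dini or viscosity inequalities.

**Remark 4** (Scope). The dimension in Theorem 2 depends on $P$, and the targets in the linear settings are unbounded. The examples rely on exact equalities and are not claimed to survive perturbations of the dynamics. They limit exact characterizations, and do not conflict with methods that allow a robustness margin in the dynamics.

## VI. CONCLUSIONS

This article identified the role of Lyapunov stability in the SA game. Under Assumption 1, ε–δ stabilizability is necessary and sufficient for formula (6) to apply. The formula gives a CLBF and a stationary sampled feedback on exactly the SA set, using only discounted RA values and a sequence of overshoot radii. When only convergence is required, polynomial games have SA sets of arbitrarily high projective complexity, and a winning state need not admit a causal controller. Both phenomena already occur with linear dynamics for RAS games and for RA games with closed targets.
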